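# REFERENCE POINTS AND THE EXCHANGE PROPERTY OF PARETO SETS

Claude

*Autonomous unpublished manuscript*

## RÉSUMÉ

Nous considérons un ensemble de Pareto compact $P\subset\mathbb R^n$ pour l'ordre naturel, sans hypothèse de convexité. La scalarisation par distance est efficace pour tout point de référence partiellement dominant, toute norme strictement monotone et tout ensemble atteignable ayant $P$ pour ensemble de Pareto si et seulement si $P$ vérifie une version non linéaire de l'axiome d'échange des matroïdes. La même condition caractérise l'existence d'une procédure de choix continue, monotone et fortement complète.

## ABSTRACT

Let $P\subset\mathbb R^n$ be a compact Pareto set for the natural order. No convexity is assumed. We prove that four properties are equivalent:

1. For every attainable set with Pareto set $P$, all partly dominating points are strictly dominating.
2. For every such set and every strictly monotone norm, distance minimization from a partly dominating point gives only Pareto optimal solutions.
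3. There is a continuous map from reference points onto $P$, invariant under common shifts of the aspiration levels, for which relaxing one aspiration never worsens another criterion.
4. $P$ satisfies a continuous form of the matroid exchange axiom, with arbitrary nonlinear exchange rates.

Exactly one map as in 3 fixes the points of $P$, and it is 2-Lipschitz in the maximum norm in every dimension. The exchange property is equivalent to connectedness together with a local condition, and it forces $P$ to be homeomorphic to a ball. It holds for networks with continuous, strictly increasing gains. We also determine all tables of lexicographic optima compatible with it.

## 1. Introduction.

A decision support system based on reference points receives a vector of aspiration levels and returns a compromise solution. Two things are expected of it. The solution should be Pareto optimal, and it should respond predictably: a concession on one criterion should not make another criterion worse.

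For distance minimization the first requirement is well understood when the reference point dominates the whole attainable set, cf. Yu (1973), Rolewicz (1975) and Jahn (1984). Other locations of the reference point are discussed by Lin (2005), and Wierzbicki (1986) avoids the difficulty by modifying the distance. Skulimowski (1987) studied *partly dominating* points, which dominate at least one Pareto optimal point, and singled out the *strictly dominating* ones among them. For convex bicriteria problems he showed that the two classes coincide and that every partly dominating point is a safe reference point (his Thms. 4.1 and 3.2). He also found a convex problem with three criteria in which the classes differ, and left higher dimensions open.

In this paper we determine, in every dimension, the compact Pareto sets for which these two conclusions hold for all attainable sets and all strictly monotone norms. They are the sets satisfying a nonlinear exchange axiom (Thm. 3.1). Our main result, Thm. 4.1, is that the same axiom governs the second requirement. If it fails, no continuous and strongly complete procedure responds monotonically, whether it uses distances, weights or achievement functions. If it holds, there is a canonical monotone procedure. Section 5 describes the structure of these sets and constructs large families of them.

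The starting observation is that strict dominance is a form of the middle basis property of matroid theory, stated for integer polymatroids by Bonin, Chun and Fife (2022, Thm. 3.2). Polymatroids (Edmonds (1970), Fujishige (2005)) are our model throughout. In particular, Sec. 4 extends the lexicographically optimal bases of Megiddo (1974) and Fujishige (1980). That theory rests on a rank function and on a constant sum of coordinates, and neither is available here.

Our monotonicity is the counterpart of the strong disagreement point monotonicity of Thomson (1987), who found it essentially incompatible with Pareto optimality on the full class of bargaining problems. Chakrabarty and Devanur (2009) showed that a related monotonicity of market equilibria forces submodularity within a class of polyhedral markets. Maps with this sign pattern are also known as gross substitutes maps, cf. Galichon, Samuelson and Vernet (2022). Thm. 4.1 decides, for each individual compact Pareto set, whether any such procedure exists.

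## 2. Basic definitions and properties.

Let $N=\{1,\dots,n\}$ and $\Theta=\mathbb R^n_+$. All criteria are minimized. We write $x\le y$ if $y-x\in\Theta$, $x\lneq y$ if in addition $x\ne y$, and $x\ll y$ if $x_i<y_i$ for all $i$. The operations $\wedge$, $\vee$, $|\cdot|$ and $(\cdot)^+$ act coordinatewise, and $[a,b]=\{x:a\le x\le b\}$.

For $S\subset N$ we denote by $\bar S$ its complement, by $\mathbf 1_S$ its indicator vector, and by $x_S=\mathrm{pr}_Sx$ the corresponding subvector. We put $\mathbf 1=\mathbf 1_N$ and $e_i=\mathbf 1_{\{i\}}$. The set of minimal points of $X$ is $\operatorname{Min}X$.

**Definition 2.1.** A *front* is a nonempty compact set $P\subset\mathbb R^n$ containing no two points $p\lneq q$. We put
$$A:=P+\Theta,\qquad B:=P-\Theta .$$
An *attainable set* for $P$ is a closed set $X$ with $P\subset X\subset A$.

Thus $A$ and $B$ are closed, $A\cap B=P$, and $\operatorname{Min}X=P$ for every attainable set.

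**Definition 2.2** (Skulimowski (1987)). The elements of $PD(X):=B$ are called *partly dominating*. Such a point $y$ is *strictly dominating* if
$$\operatorname{Min}\big(X\cap(y+\Theta)\big)\subset P .$$
The set of strictly dominating points is denoted by $SD(X)$.

**Definition 2.3.** For $p\in P$ and $i\neq j$ we write $i\to_p j$ if every neighbourhood of $p$ contains a point
$$p-\alpha e_i+\beta e_j\in P\quad\text{with }\alpha,\beta>0 .$$
We call $P$ an *exchange front* if

> **(E)** for all $p,q\in P$ and every $i$ with $q_i<p_i$, there is $j$ such that $q_j>p_j$ and $i\to_p j$.

Base polytopes of submodular functions satisfy (E) with $\alpha=\beta$. We impose no relation between $\alpha$ and $\beta$, so (E) is preserved by continuous, strictly increasing rescalings of the individual criteria.

**Proposition 2.1.** *A front satisfies (E) if and only if it has the interval property*

> **(I)** *if $a\in B$, $b\in A$ and $a\le b$, then $P\cap[a,b]\neq\emptyset$.*

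Proof: Assume (E), and let $a\in B$, $a\le b$ and $q\le b$ with $q\in P$. Let $p$ minimize $\sum_k(p_k-b_k)^+$ over the nonempty compact set $P\cap(a+\Theta)$. If $p_i>b_i$, then (E) gives $j$ with $p_j<q_j\le b_j$ and $i\to_pj$. A small exchange stays in $a+\Theta$ and lowers the sum. Hence $p\le b$.

Assume (I), and let $p,q\in P$ with $q_i<p_i$. Among the points $s\in P\cap[p\wedge q,p\vee q]$ with $s_i<p_i$, choose one that differs from $p$ in the fewest coordinates.

Suppose that $s_k<p_k$ for some $k\ne i$. Let $a$ be $p\wedge s$ with its $k$-th coordinate raised to $p_k$. Let $b$ be $p\vee s$ with its $i$-th coordinate lowered to $s_i$. Then $a\le p$, $s\le b$ and $a\le b$. Any point of $P\cap[a,b]$ contradicts the choice of $s$. Hence $s\ge p$ outside $i$, and $s_j>p_j$ for some $j$ because $P$ is a front.

Suppose that $s_k>p_k$ for some $k\neq j$. Now let $a$ be $p\wedge s$ with its $j$-th coordinate raised to $s_j$, and let $b$ be $p\vee s$ with its $k$-th coordinate lowered to $p_k$. Then $a\le s$, $p\le b$ and $a\le b$. A point $s'\in P\cap[a,b]$ satisfies $s'\ge p$ outside $i$ and $s'_j>p_j$. So $s'_i<p_i$, which again contradicts the choice of $s$.

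Thus $s=p-\alpha e_i+\beta e_j$ with $\alpha,\beta>0$, and $q_j>p_j$. For $0<t<\alpha$, apply (I) to $a=p-te_i$ and $b=a+\beta e_j$. This gives $p-te_i+\beta_te_j\in P$ with $0<\beta_t\le\beta$. Every cluster value $\beta_0$ of $\beta_t$ as $t\to0$ satisfies $p+\beta_0e_j\in P$, so $\beta_0=0$. Therefore $i\to_pj$. q.e.d.

Since $P$ is bounded, we may use (I) with some coordinates of $a$ equal to $-\infty$ and some coordinates of $b$ equal to $+\infty$.

**Definition 2.4.** A set $S\subset N$ is *tight* at $p\in P$ if no $q\in P$ satisfies $q_S\lneq p_S$. The set of points at which $S$ is tight is denoted by $F_S$.

**Lemma 2.1.** *Let $P$ be an exchange front and $p\in P$. The following are equivalent:*

- (i) *$S$ is tight at $p$;*
- (ii) *no $q\in P$ satisfies $p_{\bar S}\lneq q_{\bar S}$;*
- (iii) *$(q_S,p_{\bar S})\in A$ for all $q\in P$;*
- (iv) *$(p_S,q_{\bar S})\in B$ for all $q\in P$;*
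- (v) *there are no $i\in S$ and $j\in\bar S$ with $i\to_pj$.*

Proof: Assume (i) and apply (I) to $a=(-\infty,q_{\bar S})$ and $b=(p_S,+\infty)$. We obtain $s\in P$ with $s_{\bar S}\ge q_{\bar S}$ and $s_S\le p_S$. By (i), $s_S=p_S$, which proves (iv). Symmetrically, (ii) implies (iii), with $a=(-\infty,p_{\bar S})$ and $b=(q_S,+\infty)$.

The point $p$ is maximal in $B$ and minimal in $A$. Hence (iv) implies (ii), and (iii) implies (i).

Clearly (i) implies (v). If $q_S\lneq p_S$, apply (E) at an index $i\in S$ with $q_i<p_i$. The resulting $j$ lies in $\bar S$, so (v) fails. q.e.d.

**Corollary 2.1.** *In an exchange front, the sets tight at a given point are closed under unions and intersections. Each $F_S$ is compact, and*
$$F_S=\mathrm{pr}_SF_S\times\mathrm{pr}_{\bar S}F_S. \tag{1}$$

Proof: The first two claims follow from (v) and (iii), respectively. If $p,q\in F_S$, then (iii) at $p$ and (iv) at $q$ give $(q_S,p_{\bar S})\in A\cap B=P$. The set $S$ is tight at this point because it is tight at $q$. q.e.d.

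## 3. Distance minimization with respect to partly dominating points.

We call a norm *strictly monotone* if $|u|\lneq|v|$ implies $\|u\|<\|v\|$. The standard examples are
$$\|u\|_{\kappa,w}=\Big(\sum_i w_i|u_i|^\kappa\Big)^{1/\kappa},\qquad 1\le\kappa<\infty,\quad w\gg0. \tag{2}$$

**Theorem 3.1.** *Let $P$ be a front and fix $\kappa\in[1,\infty)$. The following are equivalent:*

- (a) *$P$ is an exchange front.*
- (b) *$SD(X)=PD(X)$ for every attainable set $X$.*
- (c) *$SD(A)=PD(A)$.*
- (d) *For every attainable set $X$, every $y\in PD(X)$ and every strictly monotone norm, all least-distance points to $y$ in $X$ belong to $P$.*
- (e) *For every $y\in PD(A)$ and every $w\gg0$, at least one least-distance point to $y$ in $A$, for the norm (2), belongs to $P$.*

Proof: (a)⇒(b). Let $y\in B$ and let $z$ be minimal in $X\cap(y+\Theta)$. By (I), the interval $[y,z]$ contains a point of $P\subset X$. This point must be $z$.

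(b)⇒(c) is trivial.

(c)⇒(a). Let $a\in B$, $b\in A$ and $a\le b$. A minimal point of the nonempty compact set $A\cap[a,b]$ is minimal in $A\cap(a+\Theta)$, so it belongs to $P$. This proves (I).

(a)⇒(d). Let $x$ be a least-distance point. By (I) there is $p\in P\cap[y,x\vee y]$. Then
$$0\le p-y\le(x-y)^+\le|x-y| .$$
Since $p\in X$, strict monotonicity forces $p-y=(x-y)^+=|x-y|$. Hence $x=p$.

(d)⇒(e) holds because $A$ is closed.

(e)⇒(c). Let $y\in B$ and let $z$ be minimal in $A\cap(y+\Theta)$. Choose $p\in P\cap(y+\Theta)$ for which the set $T=\{i:p_i\ge z_i\}$ has the most elements. Put $y'=p\wedge z$. Then $y'\in B$, $y'\ge y$ and $y'_T=z_T$.

Take the weights $1$ on $T$ and $\varepsilon$ on $\bar T$, and let $x^\varepsilon\in P$ be a least-distance point to $y'$ in $A$. We have $x^\varepsilon\ge y'$, since otherwise $x^\varepsilon\vee y'\in A$ would be closer. Comparison with $z$ gives
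$$\sum_{i\in T}|x_i^\varepsilon-z_i|^\kappa\le\varepsilon\sum_{i\in\bar T}|z_i-y_i'|^\kappa .$$
Let $x\in P$ be a cluster point of $x^\varepsilon$ as $\varepsilon\to0$. Then $x\ge y$ and $x_T=z_T$. If $x\ne z$, the minimality of $z$ gives an index $j$ with $x_j>z_j$, and necessarily $j\notin T$. This contradicts the choice of $p$. Hence $z=x\in P$. q.e.d.

**Remark 3.1.** One cannot fix the weights in (e). If $\sum_ip_i$ is constant on $P$, then the unweighted $\ell_1$ distance gives only Pareto optimal solutions for $y\in B$, whether (E) holds or not.

## 4. Monotone reference point procedures.

We now drop the assumption that the compromise solution minimizes a distance.

**Definition 4.1.** A *procedure* for $P$ is a map $r:\mathbb R^n\to P$. It is *monotone* if
$$y\le y',\quad y_j=y'_j\quad\Longrightarrow\quad r_j(y')\le r_j(y). \tag{3}$$
It is *shift invariant* if $r(y+t\mathbf 1)=r(y)$ for all $y$ and all real $t$. It is *strongly complete* if, for all $p,q$ in some dense subset of $P$, there are $y\ll y'$ with $r(y)=q$ and $r(y')=p$.

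Condition (3) says that relaxing aspirations for other criteria does not harm criterion $j$. Strong completeness says that any compromise in the dense subset can be requested with more demanding aspirations than those used for any other.

Every shift invariant procedure with dense range is strongly complete. This covers any method with dense range that depends only on the ratios of positive weights, through the substitution $y_i=-\log w_i$.

The natural candidate for a monotone procedure is the lexicographic minimax rule, known in bargaining theory from Imai (1983):
$$\text{minimize }(p-y)^{\downarrow}\text{ lexicographically over }p\in P. \tag{4}$$
Here $u^\downarrow$ is the nonincreasing rearrangement of $u$. A solution exists by compactness.

**Theorem 4.1.** *A front $P$ admits a continuous, monotone and strongly complete procedure if and only if it is an exchange front.*

*In that case (4) has a unique solution $r^*(y)$ for every $y$. The map $r^*$ is the only monotone, shift invariant procedure that fixes every point of $P$, and*
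$$\|r^*(y')-r^*(y)\|_\infty\le\max_i(y'_i-y_i)-\min_i(y'_i-y_i)\le2\|y'-y\|_\infty. \tag{5}$$

For the proof, call a point $p$ of a front *balanced for $y$* if
$$i\to_pj\quad\Longrightarrow\quad p_i-y_i\le p_j-y_j .$$
In an exchange front, Lemma 2.1(v) then shows that every set $\{i:p_i-y_i\ge t\}$ is tight at $p$. For polymatroids this corresponds to the optimality condition of Fujishige (1980).

**Lemma 4.1.** *Let $P$ be an exchange front and $y\le y'$. If $p$ is balanced for $y$ and $p'$ is balanced for $y'$, then $p'-y'\le p-y$.*

Proof: Put $u=p-y$ and $u'=p'-y'$, and suppose that $t:=u'_k>u_k$ for some $k$. The set $S=\{i:u_i\ge t\}$ is tight at $p$, and $S'=\{i:u'_i\ge t\}$ is tight at $p'$. We have $k\in S'\setminus S$, and $p_i<p'_i$ for every $i\in S'\setminus S$.

By Lemma 2.1(iii) there is $s\in P$ with $s\le(p'_S,p_{\bar S})$. Then $s_{S'}\lneq p'_{S'}$, contrary to the tightness of $S'$. q.e.d.

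Proof of Theorem 4.1:

*Necessity.* We use the Poincaré–Miranda theorem (Miranda (1940)). It states that a continuous map $f:[y,y']\to\mathbb R^n$, with $y\ll y'$, has a zero if for every $i$ we have $f_i(v)\le0$ when $v_i=y_i$ and $f_i(v)\ge0$ when $v_i=y_i'$.

Let $r$ be continuous, monotone and strongly complete. Let $a\in B$, $b\in A$, $a\le b$ and $\varepsilon>0$. There are $y\ll y'$ with
$$r(y)\le b+\varepsilon\mathbf 1,\qquad r(y')\ge a-\varepsilon\mathbf 1 .$$
Let $c_i$ be the affine function of one variable with $c_i(y_i)=b_i+\varepsilon$ and $c_i(y_i')=a_i-\varepsilon$. For $v\in[y,y']$, condition (3) gives
$$r_i(v)\le r_i(y)\le c_i(v_i)\ \text{ if }v_i=y_i,\qquad r_i(v)\ge r_i(y')\ge c_i(v_i)\ \text{ if }v_i=y'_i .$$
Hence some $v\in[y,y']$ satisfies $r_i(v)=c_i(v_i)$ for all $i$. So $P$ meets $[a-\varepsilon\mathbf 1,b+\varepsilon\mathbf 1]$. Letting $\varepsilon\to0$ proves (I).

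*Sufficiency.* Let $P$ be an exchange front, let $p$ solve (4), and put $u=p-y$. Suppose that $i\to_pj$ and $u_i>u_j$. A small exchange leaves the entries of $u$ above the value $u_i$ unchanged and reduces the number of entries equal to that value. This contradicts optimality, so $p$ is balanced.

By Lemma 4.1 with $y=y'$, there is only one balanced point. Thus $r^*$ is well defined. It is shift invariant, and it fixes $P$ because $p$ is balanced for $y=p$. In particular it is strongly complete.

By Lemma 4.1 the map $h(y)=y-r^*(y)$ is order preserving, and $h(y+t\mathbf 1)=h(y)+t\mathbf 1$. We now argue as Crandall and Tartar (1980). For arbitrary $y,y'$ put $d=y'-y$, $m=\min_id_i$ and $M=\max_id_i$. From $y+m\mathbf 1\le y'\le y+M\mathbf 1$ we get $m\le h_i(y')-h_i(y)\le M$, that is,
$$d_i-M\le r_i^*(y')-r_i^*(y)\le d_i-m .$$
This proves both (5) and (3).

*Uniqueness.* Let $r$ be monotone and shift invariant, and let it fix $P$. Given $y$, put $p=r^*(y)$ and $u=p-y$. Let $t_1>\dots>t_k$ be the distinct entries of $u$, and define
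$$S_l=\{i:u_i\ge t_l\},\qquad y^l=p-(u\vee t_l\mathbf 1).$$
Then $y^1=p-t_1\mathbf 1$, so $r(y^1)=p$.

Suppose that $r(y^l)=p$ with $l<k$, and put $\delta=t_l-t_{l+1}$. We have $y^{l+1}=y^l+\delta\mathbf 1_{\bar S_l}$. By (3), $r(y^{l+1})\le p$ on $S_l$, and equality holds there because $S_l$ is tight at $p$. Comparison with $y^l+\delta\mathbf 1$ gives $r(y^{l+1})\ge p$ on $\bar S_l$. Since $P$ is a front, $r(y^{l+1})=p$. Finally $y^k=y$, so $r(y)=r^*(y)$. q.e.d.

**Example 4.1.** In Example 4.1 of Skulimowski (1987), $P$ is the segment joining $(1,-1,0)$ and $(\frac12,\frac12,\frac12)$. All three coordinates vary along it, so (E) fails. Hence this linear problem has no continuous, monotone and strongly complete procedure.

The example also shows that strong completeness cannot be weakened to surjectivity. The procedure returning the point of $P$ whose first coordinate is closest to $y_1$ is continuous, monotone and onto. It ignores two of the three aspiration levels.

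## 5. Further properties of exchange fronts.

### 5.1. A local criterion.

**Theorem 5.1.** *A front $P$ is an exchange front if and only if it is connected and each of its points lies in the interior of a box $W=[a,b]$ such that $P\cap W$ is an exchange front.*

Proof: An exchange front equals $r^*(\mathbb R^n)$, so it is connected, and any sufficiently large box will do.

Conversely, consider
$$G=\{(y,p)\in\mathbb R^n\times P:\ p\text{ is balanced for }y\}.$$
For a box $W$ as in the statement, let $r_W$ be the procedure (4) for $P\cap W$. At a point $p\in P\cap\operatorname{int}W$ the relation $\to_p$ is the same for $P$ and for $P\cap W$. Therefore
$$G\cap(\mathbb R^n\times\operatorname{int}W)=\operatorname{graph}(r_W)\cap(\mathbb R^n\times\operatorname{int}W). \tag{6}$$

The open sets $\mathbb R^n\times\operatorname{int}W$ cover $\mathbb R^n\times P$, and each $r_W$ is continuous. Hence $G$ is closed and the projection $G\to\mathbb R^n$, $(y,p)\mapsto y$, is a local homeomorphism. It is proper because $P$ is compact, so it is a covering map.

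The set $G$ contains the connected diagonal $\{(p,p):p\in P\}$. With each $(y,p)$ it also contains the segment from $(y,p)$ to $(p,p)$. Thus $G$ is connected. Since $\mathbb R^n$ is simply connected, the covering is a homeomorphism, and $G$ is the graph of a continuous procedure $r$.

This procedure is shift invariant and fixes $P$. By (6), near each $y$ it coincides with some $r_W$. If $y\le y'$ and $y_j=y'_j$, then $r_j$ is locally nonincreasing along the segment from $y$ to $y'$, hence nonincreasing. So $r$ is monotone, and Thm. 4.1 applies. q.e.d.

A connected front in $\mathbb R^2$ is the graph of a continuous, strictly decreasing function on a compact interval, and it satisfies (E). Thus for two criteria the exchange property is just connectedness. This explains the role of connected components in Thm. 4.2 of Skulimowski (1987).

### 5.2. Convex problems.

**Theorem 5.2.** *Let $P$ be a front such that $A$ is convex. Then $P$ is an exchange front if and only if (1) holds for every $S\subset N$.*

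Proof: Necessity is Corollary 2.1. For sufficiency we verify Thm. 3.1(c). Let $y\le f\in P$, and let $z$ be minimal in $A\cap(y+\Theta)$. Put
$$V=\{i: z-\varepsilon e_i\in A\text{ for some }\varepsilon>0\},\qquad S=\bar V .$$
We must show that $V=\emptyset$. The minimality of $z$ gives $z_V=y_V\le f_V$. By convexity, $z'=z-\varepsilon\mathbf 1_V\in A$ for some $\varepsilon>0$.

No $q\in P$ satisfies $q_S\lneq z_S$. Otherwise, for small $\theta>0$, the point $(1-\theta)z'+\theta q\in A$ would lie below $z$, strictly in some coordinate of $S$, contrary to the definition of $V$.

Choose $x\in P$ with $x\le z'$. By the preceding paragraph, $x_S=z_S$ and $x\in F_S$. By compactness there is $g\in F_S$ with $g_S\le f_S$. By (1), $(g_S,x_V)\in P$. This point lies below $f$, strictly in every coordinate of $V$. Hence $V=\emptyset$. q.e.d.

Condition (1) is automatic for $|S|\le1$ and for $S=N$. So for $n=2$ we recover Skulimowski's Thm. 4.1 for compact Pareto sets. For $n=3$ we obtain the following test.

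**Corollary 5.1.** *Let $P\subset\mathbb R^3$ be a front with $A$ convex. Then $P$ is an exchange front if and only if, for each $i$, the $i$-th criterion is constant on $F_{N\setminus\{i\}}$.*

### 5.3. The topological type.

Peleg (1972) proved that Pareto sets of compact convex sets are contractible. The exchange property gives more, without convexity.

**Theorem 5.3.** *Every exchange front is homeomorphic to a closed Euclidean ball, possibly of dimension zero.*

Proof: We use induction on $n$. For $n=1$ the front is a point.

*Step 1: products.* Suppose that a nonempty proper subset $S$ and its complement are both tight at some $p$. For $q\in P$, Lemma 2.1(iii) for $S$ and (iv) for $\bar S$ give $(q_S,p_{\bar S})\in P$. By (ii), $S$ is tight at this point, and hence at $q$. Thus $F_S=P$, and by (1), $P$ is a product of two fronts. Both inherit (E), so $P$ is a ball by induction. From now on assume that no such $S$ and $p$ exist.

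*Step 2: transitivity.* Let $k\to_pj\to_pl$ with $k\ne l$. Take points
$$s=p-\alpha e_k+\beta e_j,\qquad s'=p-\alpha'e_j+\beta'e_l$$
of $P$ with positive coefficients. We have $s_k<s'_k$, and $s$ exceeds $s'$ only in coordinate $j$. By (E), $k\to_{s'}j$. A small exchange at $s'$ gives $s''\in P$ which has $s''_k<p_k$ and exceeds $p$ only in coordinate $l$. By (E) again, $k\to_pl$.

Put
$$C(p,k)=\{k\}\cup\{j:k\to_pj\},\qquad D(p,k)=\{k\}\cup\{j:j\to_pk\}.$$
By Lemma 2.1(v), both $C(p,k)$ and the complement of $D(p,k)$ are tight at $p$.

*Step 3: the fibres.* Let $N_k=\{1,\dots,k\}$ and $Q_k=\mathrm{pr}_{N_k}P$, with $Q_0=\mathbb R^0$. The fibre of $Q_k$ over $v\in Q_{k-1}$ is an interval $[m(v),M(v)]$. Indeed, for $t$ between its extreme values, apply (I) to $(v,t,-\infty)$ and $(v,t,+\infty)$.

For $p\in P$ over $v$, we have $p_k=m(v)$ if and only if some set $S$ with $k\in S\subset N_k$ is tight at $p$. Sufficiency follows from the definition of tightness. For necessity take $S=C(p,k)$.

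Likewise, by Lemma 2.1(ii), $p_k=M(v)$ if and only if some $T$ with $k\in T\subset N_k$ has a tight complement, and then $T=D(p,k)$ will do. Since the sets $F_S$ are compact, the graphs of $m$ and $M$ are compact. Hence both functions are continuous.

*Step 4: if $k<n$ and $v$ is an interior point of $Q_{k-1}\subset\mathbb R^{k-1}$, then $m(v)<M(v)$.* Otherwise take $p$ over $v$. Both $C=C(p,k)$ and $D=D(p,k)$ are then contained in $N_k$. The set $C\setminus D\subset N_{k-1}$ is tight at $p$, so it is empty because $v$ is an interior point. The set $D\setminus C\subset N_{k-1}$ has a tight complement, so it is empty by Lemma 2.1(ii). Thus $C=D$ is a set of the kind excluded in Step 1.

*Step 5: $Q_k$ is a $k$-dimensional ball for $k<n$.* This is clear for $k=1$. Let $1<k<n$, and identify $Q_{k-1}$ with the unit ball $\Omega\subset\mathbb R^{k-1}$ by a homeomorphism. By Step 4 and invariance of domain, the closed set $Z=\{m=M\}$ lies in the unit sphere. Put
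$$\rho(x)=\min_{z\in Z}\big(1-\langle x,z\rangle\big),$$
or $\rho=1$ if $Z$ is empty. On $\Omega$ this function is continuous, concave and nonnegative, and it vanishes exactly on $Z$. So $\{(x,t):x\in\Omega,\ 0\le t\le\rho(x)\}$ is a convex body.

Map each of its fibres $[0,\rho(x)]$ increasingly and affinely onto $[m(x),M(x)]$. The resulting bijection onto $Q_k$ is continuous, also over $Z$, where $M-m$ tends to zero. By compactness it is a homeomorphism.

Finally, the projection $P\to Q_{n-1}$ is injective because $P$ is a front, so it is a homeomorphism too. q.e.d.

### 5.4. Construction of exchange fronts.

The exchange property survives the aggregation of subsystems under common resource constraints.

**Theorem 5.4.** *Let $L$ be a finite set disjoint from $N$, let $P^1,\dots,P^m\subset\mathbb R^{N\cup L}$ be exchange fronts, and let $c\in\mathbb R^L$. If*
$$X=\{x_N:\ x\in P^1+\dots+P^m,\ x_L\le c\}$$
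*is nonempty, then $R=\operatorname{Min}X$ is an exchange front.*

Proof: Put $Y=P^1+\dots+P^m$. The set $X$ is compact, so $R+\Theta=X+\Theta$ is closed. Let $y\le f\in R$, let $z$ be minimal in $(X+\Theta)\cap(y+\Theta)$, and suppose that $z\notin R$.

Then there is $x=\sum_\nu p^\nu\in Y$ with $x\le(z,c)$ such that the set
$$V=\{i\in N\cup L: x_i<(z,c)_i\}$$
meets $N$. Choose such an $x$ with $|V|$ largest, and put $S=(N\cup L)\setminus V$. If $i\to_{p^\nu}j$ in $P^\nu$ with $i\in S$ and $j\in V$, a small exchange enlarges $V$. Hence $S$ is tight at every $p^\nu$.

Write $f=x'_N$ with $x'\in Y$ and $x'_L\le c$. Applying Lemma 2.1(iii) to each summand gives $x''\in Y$ with $x''\le(x'_S,x_V)$. In particular $x''_L\le c$. For $i\in V\cap N$, the minimality of $z$ gives $z_i=y_i$, so $x''_i<z_i\le f_i$. Thus $x''_N\lneq f$, a contradiction. The argument for (c)⇒(a) in Thm. 3.1 now shows that $R$ satisfies (I).

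It remains to prove that $R$ is closed. Suppose that $z\in\operatorname{cl}R\setminus R$. Choose $q\in R$ with $q\lneq z$ such that $T=\{i:q_i=z_i\}$ has the fewest elements. Put $b=(q+z)/2$, and take $p\in R$ so close to $z$ that $p_i>b_i$ for $i\notin T$.

By (I) there is $s\in R\cap[p\wedge b,b]$. It satisfies $q_i<s_i<z_i$ for $i\notin T$, and $s_T\le q_T$. Since $q$ cannot dominate $s$, we have $s_T\ne q_T$. This contradicts the choice of $q$. q.e.d.

**Example 5.1.** Consider a finite network with nodes $N\cup L$. An arc from $i$ to $j\neq i$ accepts an amount $t\in[0,u]$ and delivers $\gamma(t)$. The finite capacity $u$ and the continuous, strictly increasing gain function $\gamma$ may depend on the arc. The curve $\{te_i-\gamma(t)e_j:0\le t\le u\}$ is an exchange front.

Minimize the net outflows of the nodes in $N$, that is, maximize their net receipts, subject to upper bounds on the net outflows of the nodes in $L$. If the problem is feasible, its Pareto set is an exchange front. All the preceding conclusions about exchange fronts therefore apply, although the gains need be neither concave nor smooth. The case $\gamma(t)=t$ is the polymatroid setting of Megiddo (1974).

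We finally determine the possible lexicographic optima. A *table* is a real function $g(i\,|\,K)$ defined for $i\in N$ and $K\subset N\setminus\{i\}$. For a linear order $\pi$ on $N$ it defines the vector
$$v^\pi_i=g\big(i\,\big|\,\{j: j\text{ precedes }i\text{ in }\pi\}\big). \tag{7}$$
For distinct $i,j\notin K$ put $\Delta_{ij}(K)=g(i\,|\,K\cup\{j\})-g(i\,|\,K)$. We call the table *admissible* if, for all such $i,j,K$,
$$\Delta_{ij}(K)\ge0,\qquad\text{and}\qquad\Delta_{ij}(K)=0\iff\Delta_{ji}(K)=0 .$$
If $\pi$ begins with the elements of $K$ followed by $i,j$, and $\pi'$ is obtained by interchanging $i$ and $j$, then
$$v^{\pi'}-v^\pi=\Delta_{ij}(K)e_i-\Delta_{ji}(K)e_j. \tag{8}$$

**Theorem 5.5.** *A family of vectors $(v^\pi)$, indexed by the linear orders on $N$, is the family of lexicographic minima of an exchange front if and only if it has the form (7) for an admissible table.*

Proof: Let $P$ be an exchange front with lexicographic minima $v^\pi$. Put $g(i\,|\,K)=\min\{p_i:p\in F_K\}$. If $K$ is the set of predecessors of $i$ in $\pi$, then $v^\pi\in F_K$. For every $p\in F_K$, (1) gives $(v^\pi_K,p_{\bar K})\in P$, so $v^\pi_i\le p_i$. This proves (7).

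In (8), lexicographic minimality gives $\Delta_{ij}(K)\geq0$ and $\Delta_{ji}(K)\geq0$. These numbers vanish together because $P$ is a front.

For the converse we average over random orders, an idea taken from the theory of weighted Shapley values (Monderer, Samet and Shapley (1992)). Let $\xi$ be uniformly distributed on $[0,1]^n$, and let $\pi(x)$ list the indices in increasing order of $x_i$. Define
$$r(y)=\mathbb E\,v^{\pi(y+\xi)},\qquad P=r(\mathbb R^n).$$
Ties have probability zero, so $r$ is well defined and continuous. It is shift invariant, and it satisfies (3) because $g(j\,|\,K)$ is nondecreasing in $K$. Reducing to $1$ any larger gap between consecutive values of the coordinates of $y$ does not change $r(y)$. Hence $P=r([0,n]^n)$ is compact.

Fix $y,d\in\mathbb R^n$. For almost every $\xi$, the order $\pi(y+\xi+td)$ changes for $t\in[0,1]$ by finitely many adjacent transpositions, at distinct times. The index $i$ can move behind $j$ only if $d_i>d_j$, and at most once. Summing (8) and taking expectations, we obtain
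$$r(y+d)-r(y)=\sum_{(i,j):\,d_i>d_j}(\alpha_{ij}e_i-\beta_{ij}e_j), \tag{9}$$
where $\alpha_{ij},\beta_{ij}\ge0$ and, by admissibility, $\alpha_{ij}=0$ if and only if $\beta_{ij}=0$.

Suppose that some terms of (9) are nonzero, and consider the indices occurring in them. At such an index with the largest $d_i$ the sum is positive. At one with the smallest $d_i$ it is negative. Thus distinct points of $P$ are incomparable. So $P$ is a front, and it is an exchange front by Thm. 4.1.

Given $\pi$ and $y$, let $d_i$ be $\lambda$ times the position of $i$ in $\pi$. For large $\lambda$ we have $r(y+d)=v^\pi$. By (9), either $v^\pi=r(y)$, or the first nonzero coordinate of $v^\pi-r(y)$ in the order $\pi$ is negative. Hence $v^\pi$ is the lexicographic minimum of $P$. q.e.d.

**Example 5.2.** Exchange fronts go beyond polymatroids even combinatorially. Let $n=4$, and write sets as strings of their elements. Put $g(i\,|\,K)=|K|$, with the following exceptions:

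- $g(1\,|\,2)=g(2\,|\,1)=0$ and $g(1\,|\,34)=g(2\,|\,34)=3$;
- $g(3\,|\,k)=g(3\,|\,k4)=g(4\,|\,k)=g(4\,|\,k3)=3/2$ for $k=1,2$.

This table is admissible. Up to interchanging $i$ and $j$, the only vanishing differences are $\Delta_{12}(\emptyset)$, $\Delta_{12}(34)$, $\Delta_{34}(1)$ and $\Delta_{34}(2)$.

For a base polytope, the greedy algorithm gives $g(i\,|\,K)=f(K\cup\{i\})-f(K)$ for a set function $f$. Expanding the fourth mixed difference of $f$ in two ways yields an identity familiar from conditional independence theory (Studený (2005)):
$$\Delta_{12}(\emptyset)+\Delta_{12}(34)+\Delta_{34}(1)+\Delta_{34}(2)=\Delta_{34}(\emptyset)+\Delta_{34}(12)+\Delta_{12}(3)+\Delta_{12}(4).$$
With our pattern of zeros, the left side would vanish and the right side would be positive. Thus no base polytope has the same coincidences among its lexicographic minima as the front supplied by Thm. 5.5.

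## 6. Final remarks.

For compact Pareto sets under the natural order, Skulimowski's equality $SD=PD$, applied to the upper set $P+\Theta$, decides two questions at once. It says whether distance minimization is safe for all partly dominating reference points and all weights. It also says whether any continuous, strongly complete procedure can respond monotonically. When it holds, the lexicographic minimax rule is such a procedure, with a sensitivity bound independent of the problem and of the number of criteria.

These results concern all partly dominating points simultaneously. We have not described $SD(X)$ when the exchange property fails. For a single norm, or for a particular attainable set smaller than $P+\Theta$, the exchange property is sufficient for efficiency but need not be necessary. Other ordering cones, non-compact Pareto sets and infinite-dimensional criteria spaces are not treated here.
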